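# The Linear Finite Volume Element Method Can Converge to Any Compact Operator on General Triangular Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear finite volume element method, with barycentric dual cells and exactly integrated fluxes, is studied on triangular meshes without angle conditions. The diffusion matrix is fixed, of class $C^3$, and subject to an explicit nondegeneracy condition. This condition holds for a dense set of diffusion matrices, including all nonconstant affine scalar ones. It is shown that every nonsingular real matrix is a limit of Schur complements of stiffness matrices, and that every compact operator from $L^2$ to $H_0^1$ is a norm limit of discrete solution operators. The mesh size tends to zero, and the finite element method converges to the true solution on the same meshes. It is also shown that four vertices added near one suitable edge make a nonsingular stiffness matrix exactly singular. For nonconstant affine scalar diffusion, this holds in every dimension $d\ge2$. Consequently, the condition number bounds stated by Wang, Huang, and Li for all sufficiently fine meshes need an additional hypothesis.

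**AMS Mathematics Subject Classification.** 65N08, 65N12, 65F35

**Abbreviated title.** Limits of FVEM with General Meshes

## 1 Introduction

In the finite volume element method (FVEM), or box method, one seeks a finite element function whose fluxes balance the source on each cell of a dual mesh. For linear elements and an elementwise constant diffusion matrix $\mathbb D$, the stiffness matrix $A_{FV}$ coincides with the finite element (FE) matrix [3, 7, 14]. For smooth variable $\mathbb D$ it is a nonsymmetric perturbation of that matrix, and it is positive definite on sufficiently fine shape-regular meshes; e.g., see [1, 6].

Wang, Huang, and Li [13] set out to dispense with shape regularity. They consider the ratio
$$\kappa(A_{FV})=\frac{\sigma_{\max}(A_{FV})}{\lambda_{\min}\big((A_{FV}+A_{FV}^T)/2\big)},$$
which controls the convergence of GMRES [5]. They state that the denominator is positive, and that $\kappa$ obeys bounds analogous to the FE bounds of [9], on every simplicial mesh with $H_h<\underline d$. Here $\underline d$ is the ellipticity constant, and $H_h=O(h)$ depends only on the element diameters and the derivatives of $\mathbb D$. Their comparison of the two methods, however, uses a trace inequality whose constant depends on the element shape. This raises the question of what can be asserted for general meshes. Even without definiteness, one might hope for unique solvability, for eigenvalues in the right half-plane, or for convergence whenever the FE method converges.

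Degenerate meshes are much better understood for the FE method. A nearly flat triangle imposes a linear constraint on its vertex values, and long chains of such constraints can prevent convergence [2, 10, 12]. The FE matrix nevertheless stays positive definite, and refining a mesh, however badly, cannot increase the energy error [8]. Every limit of FE solution operators is self-adjoint and lies between zero and the exact solution operator.

The objective of this paper is to determine the corresponding set of limits for FVEM in the plane. Under condition (H) of §2, which holds for example for $\mathbb D=(1+\beta x_1)\mathbb I$ on the unit square with any $\beta>0$, this set consists of *all* compact operators from $L^2(\Omega)$ to $H_0^1(\Omega)$ (Theorem 4.2). In matrix terms, the Schur complement of $A_{FV}$ on $n$ vertices can approach any nonsingular $n\times n$ matrix (Theorem 4.1). Only the mesh varies, and it is chosen so that the FE method converges. We also show that eight additional triangles at one suitable edge make $A_{FV}$ singular (Theorem 3.1). Thus none of the weaker properties listed above holds on all fine meshes. The meshes contain very thin elements, and we do not estimate their angles or, in Theorems 4.1 and 4.2, their number.

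The statements are modeled on the realization theorems of Camar-Eddine and Seppecher [4] for limits of diffusion energies and of Milton and Seppecher [11] for network response matrices. There the material varies, and the attainable limits retain symmetry and sign constraints. The interpretation of a flat triangle as a constraint is taken from [10, 12], and the use of refinement to preserve FE accuracy from [8]. The new ingredient is that in FVEM a flat triangle imposes slightly different constraints on trial and test functions. A configuration of five triangles amplifies this difference without bound.

The paper is organized as follows. The method and its behavior on collapsing elements are described in §2. Singular stiffness matrices are constructed in §3, and the limits are determined in §4. Examples are given in §5 and conclusions in §6. Appendix A extends the singular example to higher dimensions.

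## 2 Linear finite volume element formulation

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon. We consider
$$-\nabla\cdot(\mathbb D\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1}$$
where $\mathbb D\in C^3(\overline\Omega)$ is symmetric and $0<\underline d\,\mathbb I\le\mathbb D\le\overline d\,\mathbb I$.

A mesh $\mathcal T$ is a conforming partition into triangles of positive area, with diameters $h_K$ and $h=\max_K h_K$. Let $U(\mathcal T)\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, with nodal basis $\{\phi_i\}$. The dual cell $K_V^*$ of a vertex $V$ is cut out by the segments joining centroids to edge midpoints. The function $\Pi^*v$ equals $v_V=v(V)$ on $K_V^*$. The FVEM solution $u\in U(\mathcal T)$ satisfies $a_{\mathcal T}(u,v)=(f,\Pi^*v)$ for all $v\in U(\mathcal T)$, where
$$a_{\mathcal T}(u,v)=\sum_K\nabla u|_K\cdot F_K(v),\qquad F_K(v)=-\sum_{V}v_V\int_{\partial K_V^*\cap\,\mathrm{int}K}\mathbb D\,\mathbf n .\tag{2}$$
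The stiffness matrix $A_{FV}(\mathcal T)$ has entries $a_{\mathcal T}(\phi_j,\phi_i)$. The exact, FVEM, and FE solution operators are denoted by $T_{\mathbb D}$, $T^{FV}_{\mathcal T}$, and $T^{FE}_{\mathcal T}$. They map $L^2(\Omega)$ to $H_0^1(\Omega)$, which carries the energy norm.

If $\mathbb D$ is replaced by its average $\mathbb D_K$ on $K$, then $F_K(v)=|K|\mathbb D_K\nabla v$; see the proof of [13, Lemma 2.1]. Each of the three dual segments in $K$ has length at most $h_K/3$, and $\Pi^*v$ jumps across it by at most $h_K|\nabla v|$. Hence
$$\big|a_{\mathcal T}(u,v)-(\mathbb D\nabla u,\nabla v)\big|\le \mathrm{Lip}(\mathbb D)\,\max_K\frac{h_K^3}{|K|}\;|u|_{1}\,|v|_{1}.\tag{3}$$
The aspect ratio $h_K^2/|K|$ in (3) is the factor absent from [13, Lemma 3.2].

For an oriented interior edge $e=LR$ with unit normal $\mathbf n$, put $\alpha_e=\mathbf n^T\mathbb D\mathbf n$ and $d_ev=v_R-v_L$. Let $J_e(u)$ be the sum of the outward normal derivatives of $u$ on $e$ from the two adjacent triangles.

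**Lemma 2.1.** *Let $\mathcal T'$ refine $\mathcal T$, and let $u\in U(\mathcal T)$ and $v\in U(\mathcal T')$. Then $a_{\mathcal T'}(u,v)=r(u,\Pi^*v)$, where $\Pi^*$ refers to $\mathcal T'$ and*
$$r(u,\chi)=\sum_{e}J_e(u)\int_e\alpha_e\chi-\int_\Omega\chi\,(\nabla\cdot\mathbb D)\cdot\nabla u .\tag{4}$$
*The sum runs over the interior edges of $\mathcal T$.*

*Proof.* Apply the divergence theorem on each set $K\cap K_V^*$ of $\mathcal T'$ and sum. The gradient of $u$ jumps only across edges of $\mathcal T$, and its jump is normal to the edge. ∎

**Lemma 2.2.** *Let the vertices of $K$, numbered counterclockwise modulo $3$, tend to points $(x_i,0)$. Let $\mathbf n=(0,1)^T$, let $\Phi$ be a primitive of $\alpha(x)=\mathbf n^T\mathbb D(x,0)\mathbf n$, and put $\Phi_{ij}=\Phi((x_i+x_j)/2)$. For fixed nodal values, $F_K(v)$ converges, and $\mathbf n\cdot F_K(v)$ tends to*
$$b_K(v)=\sum_{i=1}^3\Phi_{i,i+1}\,(v_{i+1}-v_i).\tag{5}$$

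*Proof.* We have $F_K(v)=\sum_iv_i\int_{\Gamma_i}\mathbb D\,(-\mathrm dy,\mathrm dx)^T$. The path $\Gamma_i$ runs from the midpoint of the edge $(i,i+1)$ through the centroid to the midpoint of the edge $(i-1,i)$. This expression is continuous in the vertices. In the limit its second component is $\sum_iv_i(\Phi_{i-1,i}-\Phi_{i,i+1})$. ∎

We now state the assumption on $\mathbb D$. For $\boldsymbol x\in\overline\Omega$ and $\boldsymbol t\in\mathbb R^2$, put $\alpha(\xi)=\boldsymbol t^\perp\cdot\mathbb D(\boldsymbol x+\xi\boldsymbol t)\,\boldsymbol t^\perp$ and
$$I(\boldsymbol x,\boldsymbol t)=\big(\alpha^2\alpha'''-4\alpha\alpha'\alpha''+3(\alpha')^3\big)\big|_{\xi=0}.\tag{6}$$
This is a homogeneous polynomial in $\boldsymbol t$. An interior edge is *admissible* if its endpoints can be named $L,R$ so that $I(L,R-L)\ne0$. Let $\Omega_{\mathbb D}$ be the relatively open set of points $\boldsymbol x\in\overline\Omega$ with $I(\boldsymbol x,\cdot)\not\equiv0$.

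> **(H)** The set $\Omega_{\mathbb D}$ is dense in $\overline\Omega$ and contains the corners of $\Omega$.

If $\mathbb D$ is a nonconstant affine function times $\mathbb I$, then $I=3(\alpha')^3$ and (H) holds. In general, $I=\alpha^3(\psi'''-\psi'\psi'')$ with $\psi=\ln\alpha$. Choose the origin so that $x_1>0$ on $\overline\Omega$, and replace $\mathbb D$ by $e^{\beta x_1^2}\mathbb D$. For $\boldsymbol t=(1,0)$, the quantity $\psi'''-\psi'\psi''$ becomes a quadratic polynomial in $\beta$ with leading coefficient $-4x_1$. Applying this at the corners and at a countable dense set shows that (H) holds for all but countably many $\beta$. The matrices satisfying (H) are therefore dense in the $C^3$ norm.

To pass to limits we use a wider class of discretizations. A *scheme* on $\mathcal T$ is a pair $(a,\chi)$, where $a$ is a bilinear form on $U(\mathcal T)$ and $\chi:U(\mathcal T)\to L^2(\Omega)$ is linear. FVEM is the scheme $(a_{\mathcal T},\Pi^*)$. Suppose that interior vertices $\boldsymbol x_1,\dots,\boldsymbol x_n$ are marked. The *response* of a nonsingular scheme is the operator
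$$L^2(\Omega)\times\mathbb R^n\ni(f,\boldsymbol q)\longmapsto\big(u,(u(\boldsymbol x_i))_{i}\big)\in H_0^1(\Omega)\times\mathbb R^n,$$
where
$$a(u,v)=(f,\chi(v))+\sum_iq_i\,v(\boldsymbol x_i)\qquad\forall v\in U(\mathcal T).$$
For FVEM, the diagonal blocks of the response are $T^{FV}_{\mathcal T}$ and the principal submatrix of $A_{FV}^{-1}$ at the marked vertices. Convergence of responses always means convergence in operator norm.

Let $\mathcal T_\varepsilon$, $0<\varepsilon\le\varepsilon_0$, be refinements of $\mathcal T$ with a common connectivity. Suppose they have $m$ new vertices, all interior, whose positions are smooth functions of $\varepsilon\in[0,\varepsilon_0]$. Assume that each triangle either has positive area at $\varepsilon=0$ or is *thin*, meaning that it collapses to a segment and $|K|/\varepsilon$ has a positive limit.

We identify functions in $U(\mathcal T_\varepsilon)$ with their nodal values. Let $W$ consist of those vanishing at the vertices of $\mathcal T$. Let $\chi_0(v)$ be the limit of $\Pi^*v$ as $\varepsilon\to0$, taken almost everywhere in $\Omega$ and on the edges of $\mathcal T$. The gradient of a barycentric coordinate is the rotated opposite edge divided by $2|K|$. On a thin triangle we therefore have $\varepsilon\nabla w\to g_K(w)\,\mathbf n$ for a linear functional $g_K$, with $\mathbf n$ as in Lemma 2.2. Put
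$$S(w,v)=\sum_{K\text{ thin}}g_K(w)\,b_K(v).\tag{7}$$

**Lemma 2.3.** *Assume that $S$ is nonsingular on $W\times W$. For $v\in U(\mathcal T)$, let $Ev$ be the unique extension of its nodal values such that $S(w,Ev)=0$ for all $w\in W$. Let $\hat A$ be the matrix of the limit scheme*
$$\hat a(u,v)=r\big(u,\chi_0(Ev)\big),\qquad\hat\chi(v)=\chi_0(Ev).\tag{8}$$
*Then, with determinants taken in the nodal bases,*
$$\varepsilon^m\det A_{FV}(\mathcal T_\varepsilon)\longrightarrow\det\big(S|_{W\times W}\big)\det\hat A .\tag{9}$$
*If $\hat A$ is nonsingular, the FVEM responses on $\mathcal T_\varepsilon$ converge to the response of (8).*

*Proof.* Write trial functions as $u+\varepsilon w$ and test functions as $Ev+z$, with $u,v\in U(\mathcal T)$ and $w,z\in W$. These changes of basis have determinants $\varepsilon^m$ and $1$. By Lemmas 2.1 and 2.2,
$$a_{\mathcal T_\varepsilon}(u+\varepsilon w,Ev+z)\longrightarrow\hat a(u,v)+r(u,\chi_0(z))+S(w,z).$$
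The limit is block triangular, which gives (9). The functions $\Pi^*(Ev+z)$ converge in $L^2$. If $\hat A$ is nonsingular, the components $u$ and $w$ of the solution thus converge uniformly for bounded data, and the limit of $u$ solves (8). Finally, $\varepsilon w$ vanishes at the marked vertices and $|\varepsilon w|_1=O(\sqrt\varepsilon)$. ∎

## 3 Singularity of the stiffness matrix

### 3.1 A lens of five thin triangles

Let $e=LR$ be admissible, with $I(L,R-L)\ne0$. Take Cartesian coordinates with $L=(0,0)$ and $R=(\ell,0)$, and define $\alpha$ and $\Phi$ as in Lemma 2.2. Let $0<s\le\ell/8$ and $-1\le\sigma\le1$. In the stretched coordinates given by $(x,y)=(sX,\varepsilon Y)$, introduce the points
$$Z=(2,2),\qquad M=(4,0),\qquad P=(6,0),\qquad Q=(6+\sigma,\,10+2\sigma).$$
The counterclockwise triangles
$$K_1=LMZ,\quad K_2=MPZ,\quad K_3=PQZ,\quad K_4=QLZ,\quad K_5=PRQ$$
partition $LRQ$, and the first four partition $LPQ$. We call this configuration a *lens*.

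For small $\varepsilon$, the lens lies in the element above $e$. Join $Q$ to the third vertex of that element, and join $M$ and $P$ to the third vertex of the element below $e$. The result is a conforming refinement with four more vertices and eight more triangles. Its thin triangles are $K_1,\dots,K_5$.

Here $g_{K_k}(w)=\partial_Yw|_{K_k}$. Write $g=(g_1,\dots,g_5)$ and $b=(b_1,\dots,b_5)$ for the functionals of the five triangles, so that $S(w,v)=g(w)\cdot b(v)$. The space $W$ is given by $w_L=w_R=0$ and has dimension four. Put
$$c=(4,-1,-5,2,0).$$

**Lemma 3.1.** *Every continuous piecewise linear $w$ on the lens satisfies $c\cdot g(w)=0$. The determinant of $g:W\to c^\perp$, in fixed bases, is $\sigma$ times a continuous function without zeros on $[-1,1]$.*

*Proof.* Across an edge of slope $p$, the jumps satisfy $[\partial_Xw]+p\,[\partial_Yw]=0$. The edges $ZM,ZP,ZQ,ZL$ have slopes $-1,-\tfrac12,2,1$. Summing around $Z$ gives
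$$-(g_2-g_1)-\tfrac12(g_3-g_2)+2(g_4-g_3)+(g_1-g_4)=0,$$
which is $c\cdot g=0$.

Use $(g_1,g_2,g_3,g_5)$ as coordinates on $c^\perp$. If $w\in W$ and $g_1=g_2=g_3=0$, then $g_4=0$, and the jump relations give $w=w_PX/6$ on $LPQ$. Hence $w\mapsto(g_1,g_2,g_3,w_P)$ is invertible for every $\sigma$. For the same $w$, computing $w_Q-w_P$ in $K_3$ and in $K_5$ yields
$$(10+2\sigma)\,g_5=\sigma\,w_P\Big(\frac16+\frac1{\ell/s-6}\Big).$$
The map $(g_1,g_2,g_3,w_P)\mapsto(g_1,g_2,g_3,g_5)$ is therefore triangular, and its determinant is $\sigma$ times a positive continuous function. ∎

**Lemma 3.2.** *For all sufficiently small $s$ and all $\sigma\in[-1,1]$, the system*
$$b_k(\zeta)=\mu c_k\quad(k=1,\dots,4),\qquad\zeta_L=0,\quad\zeta_P=6\tag{10}$$
*for the unknowns $\zeta_Z,\zeta_M,\zeta_Q,\mu$ is nonsingular. Its solution satisfies $|\zeta_V-X_V|\le\frac12$ for $V=Z,M,Q$. Moreover, $\zeta_Q\ne\zeta_P$ at $\sigma=0$.*

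*Proof.* Let $|\hat K_k|$ be the area of $K_k$ in the stretched coordinates. By (5) and Green's formula, for $k\le4$,
$$\frac{b_k(v)}{s\,\alpha(0)}\longrightarrow\oint_{\partial\hat K_k}X\,\mathrm dv=|\hat K_k|\,g_k(v)\qquad(s\to0),$$
uniformly in $\sigma$. The limit equations $|\hat K_k|g_k=\mu'c_k$ imply $\sum_{k\le4}|\hat K_k|g_k^2=\mu'\,c\cdot g=0$. Hence $g_1=\dots=g_4=0$, $\mu'=0$, and $\zeta=X$. The limit system thus has exactly one solution, and the first two assertions follow by continuity.

Now suppose that $\sigma=0$ and $\zeta_Q=\zeta_P=6$. Then (5) gives $b_3(\zeta)=0$, so $\mu=0$. Normalize $\Phi(3s)=0$ and put $\varphi_j=\Phi((3+j)s)$. The equations $b_1=0$, $b_4=0$, and $b_2=0$ read, in this order,
$$\varphi_{-1}\zeta_M=\varphi_{-2}\zeta_Z=\varphi_1(\zeta_Z-6)=\varphi_2(\zeta_M-6).$$
If $\omega$ is the common value, then $6=\omega(1/\varphi_{-2}-1/\varphi_1)=\omega(1/\varphi_{-1}-1/\varphi_2)$. Therefore
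$$\frac1{\varphi_2}+\frac1{\varphi_{-2}}-\frac1{\varphi_1}-\frac1{\varphi_{-1}}=0.\tag{11}$$
On the other hand, Taylor's formula gives
$$\frac1{\Phi(3s+\xi)}+\frac1{\Phi(3s-\xi)}=-\frac{\alpha'}{\alpha^2}-\frac{\alpha^2\alpha'''-4\alpha\alpha'\alpha''+3(\alpha')^3}{12\,\alpha^4}\,\xi^2+o(\xi^2).$$
The coefficients are evaluated at $3s$, and the remainder is uniform because $\alpha'''$ is uniformly continuous. Taking $\xi=2s$ and $\xi=s$, we find that the left side of (11) equals
$$-\frac{I\big(L,(R-L)/\ell\big)}{4\,\alpha(0)^4}\,s^2+o(s^2).$$
This is nonzero for small $s$, a contradiction. ∎

For $\sigma\ne0$ we extend $\zeta$ to $R$ by requiring $b_5(\zeta)=0$. By (5),
$$\zeta_R=6+(\zeta_Q-6)\,\frac{\Phi_{QR}-\Phi_{PQ}}{\Phi_{QR}-\Phi_{PR}}.\tag{12}$$
The numerator is at least $\underline d(\ell-6s)/2$. The denominator has the sign of $\sigma$ and modulus at most $\overline d\,s|\sigma|/2$.

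**Lemma 3.3.** *The lens has the following properties.*

(i) *Let $s$ be sufficiently small. For small $\sigma\ne0$, the form $S$ is nonsingular on $W\times W$, and its determinant changes sign at $\sigma=0$. As $\sigma\to0$, the values of $Ev$ at $Z,M,P,Q$ tend to $v_L$.*

(ii) *For every real $\tau\ne0$, there are $s$ and $\sigma$ such that $S$ is nonsingular on $W\times W$ and*
$$\int_e\alpha\,\chi_0(Ev)=v_L\int_0^{\ell/2}\alpha+v_R\int_{\ell/2}^{\ell}\alpha+\tau\,(v_R-v_L).\tag{13}$$

*Proof.* For $\sigma\neq0$ we have $g(W)=c^\perp$. The condition $S(\cdot,v)=0$ on $W$ is then equivalent to $b(v)\in\mathbb Rc$.

(i) Let $\sigma=0$, $v\in W$, and $b(v)\in\mathbb Rc$. By Lemma 3.2, $v$ is a multiple of $\zeta$ on $LPQ$. At $\sigma=0$ the equation $b_5(v)=0$ says $v_Q=v_P$, so the multiple is zero. Thus $b:W\to\mathbb R^5/\mathbb Rc$ is invertible at $\sigma=0$, and hence nearby. The determinant of $S$ is the product of the determinants of this map and of $g:W\to c^\perp$ in dual bases. By Lemma 3.1 it changes sign.

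Invertibility also shows that the extension defined by $b(Ev)\in\mathbb Rc$ is continuous at $\sigma=0$. At that point it is the extension by the value $v_L$, for which all five $b_k$ vanish.

(ii) Let $\sigma\ne0$ and $\zeta_R\ne0$. Since $b$ annihilates constants, $b(v)\in\mathbb Rc$ holds exactly when $v-v_L$ is a multiple of $\zeta$. Hence $S$ is nonsingular and
$$Ev=v_L+(v_R-v_L)\,\zeta/\zeta_R .$$
The dual cells of $L,M,P,R$ divide $e$ at $x=2s$, $5s$, and $3s+\ell/2$. Thus (13) holds with
$$\tau(\sigma)=\frac{G(\sigma)}{\zeta_R}-\int_{\ell/2}^{3s+\ell/2}\alpha,\qquad G(\sigma)=\zeta_M\int_{2s}^{5s}\alpha+6\int_{5s}^{3s+\ell/2}\alpha .$$
The function $G$ is continuous on $[-1,1]$ and satisfies $0<G\le6\overline d\ell$.

Since $\zeta_Q\ne6$ at $\sigma=0$, formula (12) shows that $\zeta_R\to-\infty$ as $\sigma$ tends to $0$ from one side. Let $\sigma_1=\pm1$ be the endpoint on that side. At $\sigma_1$, the number $\zeta_Q-6$ has the sign of $\sigma_1$ and modulus at least $\frac12$. Hence
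$$\zeta_R(\sigma_1)\ge\frac{\underline d\,(\ell-6s)}{2\,\overline d\,s}.$$
It follows that $\zeta_R$ vanishes somewhere between $0$ and $\sigma_1$, and that $\tau(\sigma)$ has limits of size $O(s)$ at both ends.

As $\sigma$ moves from $0$ toward $\sigma_1$ and approaches the first zero of $\zeta_R$, we have $\tau(\sigma)\to-\infty$. As it moves from $\sigma_1$ toward $0$ and approaches the first zero, we have $\tau(\sigma)\to+\infty$. By the intermediate value theorem, every value of modulus greater than $Cs$ is attained, with $C$ independent of $s$. It remains to take $s$ small. ∎

### 3.2 Singular stiffness matrices

**Theorem 3.1.** *Let $\mathcal T$ have an admissible edge, and let $A_{FV}(\mathcal T)$ be nonsingular. Then $\mathcal T$ has a refinement, with four more vertices and eight more triangles, whose FVEM stiffness matrix is singular.*

*Proof.* Insert a lens at the edge, and consider the matrix $\hat A$ of (8). Let $\sigma\to0$ and then $s\to0$. In each of the two elements adjacent to $e$, the subtriangle having $P$ or $Q$ in place of $L$ tends to the whole element. By Lemma 3.3(i), $Ev$ takes the value $v_L$ at that vertex in the limit. Hence $\chi_0(Ev)$ converges boundedly to the function $\Pi^*v$ of $\mathcal T$, almost everywhere in $\Omega$ and on the edges. By (4), $\hat A\to A_{FV}(\mathcal T)$.

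We can therefore fix small $s$ and $\sigma_0>0$ so that $\det\hat A$ has the same nonzero sign at $\pm\sigma_0$, while $\det S$ has opposite signs there. By (9), for a small fixed $\varepsilon>0$, the determinants of the stiffness matrices at $\pm\sigma_0$ have opposite signs. The mesh is valid for every $\sigma\in[-\sigma_0,\sigma_0]$, and its stiffness matrix depends continuously on $\sigma$. The determinant thus vanishes for some $\sigma$. ∎

## 4 Limits of the stiffness matrix and the solution operator

In this section we assume (H). Fix a mesh $\mathcal T$ with interior vertices $\boldsymbol x_1,\dots,\boldsymbol x_n$, $n\ge1$, and a number $\eta>0$.

A mesh $\mathcal T'$ with $n$ marked interior vertices is *$\eta$-fine* if $h<\eta$, $\|T^{FE}_{\mathcal T'}-T_{\mathbb D}\|<\eta$, and its $i$-th marked vertex is at distance less than $\eta$ from $\boldsymbol x_i$. This property is preserved by small displacements of the vertices. By the optimality of the FE solution, it is also preserved by refinement.

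A nonsingular scheme is *attainable* if its response is a limit of FVEM responses on $\eta$-fine meshes. A scheme $(a,\chi)$ on $\mathcal T'$ is *tunable* if every nonsingular scheme of the form
$$\Big(a(u,v)+\sum_e\tau_e\,J_e(u)\,d_ev,\ \ \chi\Big),\qquad\tau_e\in\mathbb R,\tag{14}$$
is attainable. The sum runs over the interior edges of $\mathcal T'$, and we call its summands *edge terms*. Adding edge terms clearly preserves tunability.

### 4.1 Realization of edge terms

By (4) and (13), a lens produces an edge term. It also changes the test functions in the two adjacent elements. We remove this second effect by confining each lens to a narrow triangle.

**Lemma 4.1.** *FVEM on an $\eta$-fine mesh $\mathcal T'$ is tunable.*

*Proof.* Consider a nonsingular scheme (14) with $(a,\chi)=(a_{\mathcal T'},\Pi^*)$. If both ends of $e$ lie on $\partial\Omega$, then $d_e=0$, and we set $\tau_e=0$.

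*Reduction to admissible edges.* Allow interior vertices to move freely, and boundary vertices other than corners to slide along the boundary. The response of (14) is continuous under such displacements, and admissibility of an edge is an open condition. It is also a dense condition for an edge $VV'$ with $V$ interior. Indeed, at each point of $\Omega_{\mathbb D}$, the polynomial $I$ vanishes in only finitely many directions. If $V'$ is a corner, move $V$ off the corresponding lines through $V'$. Otherwise, move $V$ to a point of $\Omega_{\mathbb D}$ lying on none of the lines carrying the sides of $\Omega$, and then move $V'$ off the corresponding lines through $V$. We may thus assume that every edge with $\tau_e\neq0$ is admissible. For each such edge, fix $s$ and $\sigma$ by Lemma 3.3(ii), changing the sign of $\tau_e$ if the edge has to be reoriented.

*The mesh.* Let $\rho>0$ be small. In each triangle $K=V_1V_2V_3$ of $\mathcal T'$, insert the points
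$$C_i=\frac{V_i+\rho V_{i+1}+(\rho^2+\varepsilon)V_{i+2}}{1+\rho+\rho^2+\varepsilon},\qquad i\bmod3 .$$
Divide $K$ into the central triangle $C_1C_2C_3$, three side triangles $V_iV_{i+1}C_{i+1}$, and three caps $V_iC_{i+1}C_i$. All seven have the orientation of $K$. The central and side triangles have positive area at $\varepsilon=0$. Each cap has area $\varepsilon|K|/(1+\rho+\rho^2+\varepsilon)^2$ and is thin. Now insert the chosen lenses, with the same $\varepsilon$. The lens at $e$ subdivides only the two side triangles adjacent to $e$.

*The limit $\varepsilon\to0$.* The form $S$ is block diagonal on $W\times W$, with one block for each lens and one for each triple of caps. The lens blocks are nonsingular. At $\varepsilon=0$ we have $C_i=(1-\rho)V_i+\rho C_{i+1}$. By the definition of $g$ and by (5), the functionals $g$ and $b$ of the $i$-th cap are nonzero multiples of
$$w_{C_i}-(1-\rho)w_{V_i}-\rho\,w_{C_{i+1}}\qquad\text{and}\qquad v_{C_i}-(1-\theta_i)v_{V_i}-\theta_iv_{C_{i+1}},$$
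where $0<\theta_i\le\rho\,\overline d/\underline d$. For small $\rho$, both triples of functionals are diagonally dominant in the values at $C_1,C_2,C_3$. The cap blocks are thus nonsingular, and Lemma 2.3 applies. Moreover, $Ev$ annihilates the three cap functionals $b$, so $(Ev)_{C_i}=v_{V_i}+O(\rho)$.

*The limit $\rho\to0$.* The central triangles tend to the elements of $\mathcal T'$. The values of $Ev$ at the lens vertices do not depend on $\rho$. Hence $\chi_0(Ev)\to\Pi^*v$ in $L^2(\Omega)$. On every interior edge, (13) or the absence of a lens gives
$$\int_e\alpha_e\,\chi_0(Ev)=\int_e\alpha_e\,\Pi^*v+\tau_e\,d_ev .$$
By (4), the limit scheme (8) converges to (14). It is therefore nonsingular for small $\rho$, and attainable by Lemma 2.3. Its response converges to that of (14), which is thus attainable. ∎

### 4.2 Colored subdivisions

We use three elementary moves to refine a mesh.

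(a) Insert a vertex in a triangle and join it to the three vertices. Choose one of these as its *parent*.

(b) Insert a vertex in an interior edge and join it to the two opposite vertices. Choose one of these two as its parent.

(c) Insert a vertex in a boundary edge and join it to the opposite vertex.

If a move takes $\mathcal T'$ to $\mathcal T''$, define the *copy map* $\mathcal E:U(\mathcal T')\to U(\mathcal T'')$ as follows. It retains the old nodal values. At the new vertex it takes the value at the parent in cases (a) and (b), and zero in case (c).

**Lemma 4.2.** *If $(a,\chi)$ is tunable on $\mathcal T''$, then $\big(a(\cdot,\mathcal E\,\cdot),\ \chi\circ\mathcal E\big)$ is tunable on $\mathcal T'$.*

*Proof.* Let coefficients $\tau_e$ on $\mathcal T'$ be given for which the resulting scheme is nonsingular. On $\mathcal T''$, keep the coefficients of the undivided edges. Give both parts of a divided interior edge its orientation and its coefficient, and give the other new edges the coefficient zero. Let $a''$ be $a$ with these edge terms added.

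For $u\in U(\mathcal T')$, the jump is the same on both parts of a divided edge, and the two differences of $\mathcal Ev$ telescope. Hence
$$a''(u,\mathcal Ev)=a(u,\mathcal Ev)+\sum_{e\text{ in }\mathcal T'}\tau_eJ_e(u)\,d_ev,\qquad u,v\in U(\mathcal T').\tag{15}$$
In case (c) the two spaces coincide, and the proof is complete.

In cases (a) and (b), let $\phi$ be the basis function of the new vertex, and let $e^*$ be the edge from the parent to that vertex. For $u,v\in U(\mathcal T')$ we have $J_{e^*}(u)=0$ and $d_{e^*}(\mathcal Ev)=0$. Also $d_{e^*}\phi=1$. Finally $J_{e^*}(\phi)\neq0$, because in the two triangles adjacent to $e^*$ the function $\phi$ vanishes on nonparallel edges.

Add the edge term $\Lambda J_{e^*}d_{e^*}$ to $a''$. On the trial function $u+\Lambda^{-1}y\phi$ and the test function $\mathcal Ev+z\phi$, with $y,z\in\mathbb R$, the new form tends as $\Lambda\to\infty$ to
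$$a''(u,\mathcal Ev)+z\,a''(u,\phi)+yz\,J_{e^*}(\phi).$$
This form is block triangular and nonsingular. For large $\Lambda$, the scheme on $\mathcal T''$ is therefore nonsingular, and hence attainable. Its response converges to that of the scheme with the form (15) and the map $\chi\circ\mathcal E$. ∎

Give the vertex $\boldsymbol x_i$ of $\mathcal T$ the *color* $i$, and give all boundary vertices the color $0$. In a sequence of moves starting from $\mathcal T$, let each new interior vertex inherit the color of its parent. The composite copy map, again denoted by $\mathcal E$, assigns the value $v(\boldsymbol x_i)$ to every vertex of color $i\ge1$, and zero to every vertex of color $0$.

**Lemma 4.3.** *For every $\delta>0$, a finite sequence of moves takes $\mathcal T$ to an $\eta$-fine mesh $\mathcal T'$ with the following properties.*

(i) *Every interior edge of $\mathcal T$ contains vertices of all the colors $0,\dots,n$.*

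(ii) *Outside a fixed set of area less than $\delta$, we have $\Pi^*_{\mathcal T'}\mathcal Ev=\Pi^*_{\mathcal T}v$ for all $v\in U(\mathcal T)$.*

*Proof.* Call the convex quadrilaterals $K\cap K_V^*$ of $\mathcal T$ *regions*, and call the color of $V$ the *target* of the region.

*Cutting.* Given a line, use moves (b) and (c) to divide each edge that crosses it, at the crossing point. The new edges start on the line and do not cross it. The process therefore ends, and afterward no triangle is cut by the line.

Since $T_{\mathbb D}$ is compact, a sufficiently high uniform refinement of $\mathcal T$ is $\eta$-fine. Cut along all lines carrying its edges or the sides of the regions, choosing the parents arbitrarily. From now on the mesh is $\eta$-fine, and each triangle lies in one region.

*Spreading a color.* Let $O$ be $\overline\Omega$ or a region, and suppose that some triangle in $O$ has a vertex of color $i$. If not all triangles in $O$ have one, there are adjacent triangles $V_1V_2V_3$ and $V_1V_2V_4$ in $O$ of which only the first does. Then $V_3$ has color $i$. Divide $V_1V_2$ by move (b), with parent $V_3$. All four new triangles have a vertex of color $i$, and no other triangle changes. After finitely many steps, every triangle in $O$ has a vertex of color $i$.

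*Property* (i). Treat the colors $i=0,\dots,n$ in turn. First spread $i$ over $\overline\Omega$. Then, for each interior edge $e$ of $\mathcal T$, take a triangle with a side on $e$. If neither end of that side has color $i$, the opposite vertex does, and we divide the side with that parent. After this move every triangle still has a vertex of color $i$. Vertices never change color, so in the end (i) holds, and every region contains a vertex of every color.

*Property* (ii). Within each region, spread its target. Each triangle can then be written as $V_1V_2V_3$ with $V_3$ of the target color. By move (a), insert $V_1'$ near $V_1$, and then insert $V_2'$ near $V_2$ in the triangle $V_1'V_2V_3$, both with parent $V_3$. All vertices of $V_1'V_2'V_3$ have the target color, so the identity in (ii) holds on this triangle. It can be made to cover all but an arbitrarily small part of $V_1V_2V_3$. ∎

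### 4.3 The set of limits

**Theorem 4.1.** *Assume (H). Let $\mathcal T$ be any mesh with interior vertices $\boldsymbol x_1,\dots,\boldsymbol x_n$, and let $B$ be any nonsingular real $n\times n$ matrix. There are meshes $\mathcal T_k$, with $h\to0$ and with nonsingular FVEM stiffness matrices, that have the following properties.*

(i) *The Schur complement of $A_{FV}(\mathcal T_k)$ on $n$ vertices, which tend to $\boldsymbol x_1,\dots,\boldsymbol x_n$, exists and converges to $B$.*

(ii) *The operators $T^{FV}_{\mathcal T_k}$ converge in norm to the operator*
$$T_Bf=\sum_{i,j=1}^n(B^{-1})_{ij}\,\phi_i\int_{K^*_{\boldsymbol x_j}}f,\tag{16}$$
*formed with the basis functions and dual cells of $\mathcal T$.*

(iii) *The operators $T^{FE}_{\mathcal T_k}$ converge in norm to $T_{\mathbb D}$.*

*Proof.* Fix $\eta,\delta>0$, and take $\mathcal T'$ and $\mathcal E$ from Lemma 4.3.

The functionals $J_e$, for the interior edges $e$ of $\mathcal T$, span the dual space of $U(\mathcal T)$. Indeed, a function annihilated by all of them is affine and vanishes on $\partial\Omega$. For each fixed $e$, the functionals $v\mapsto d_{e'}(\mathcal Ev)$, for the edges $e'\subset e$ of $\mathcal T'$, also span this dual space. If they all vanish at $v$, then $\mathcal Ev$ is constant along $e$, and Lemma 4.3(i) gives $v=0$.

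Consequently, the products $J_{e'}(u)\,d_{e'}(\mathcal Ev)=J_e(u)\,d_{e'}(\mathcal Ev)$ span all bilinear forms on $U(\mathcal T)$. We can therefore add edge terms to $a_{\mathcal T'}$ so that the resulting form $a$ satisfies
$$a(\phi_j,\mathcal E\phi_i)=B_{ij},\qquad i,j=1,\dots,n .$$

By Lemma 4.1, the scheme $(a,\Pi^*_{\mathcal T'})$ is tunable. Apply Lemma 4.2 to the moves in reverse order. It follows that the scheme on $\mathcal T$ with matrix $B$ and with $\chi=\Pi^*_{\mathcal T'}\mathcal E$ is tunable. Since $B$ is nonsingular, this scheme is attainable.

By Lemma 4.3(ii), $\|\chi(\phi_i)-\Pi^*_{\mathcal T}\phi_i\|_{L^2}\le\sqrt\delta$. Letting $\delta\to0$ shows that the scheme with matrix $B$ and with $\chi=\Pi^*_{\mathcal T}$ is attainable. This holds for every $\eta$, and a diagonal sequence gives (ii) and (iii).

Along the same sequence, the principal submatrix of $A_{FV}(\mathcal T_k)^{-1}$ at the marked vertices converges to $B^{-1}$. It is thus eventually nonsingular. The Schur complement then exists and is its inverse, which proves (i). ∎

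**Theorem 4.2.** *Assume (H). A linear operator $T:L^2(\Omega)\to H_0^1(\Omega)$ is a norm limit of FVEM solution operators for (1) if and only if it is compact. For compact $T$, the meshes can be chosen so that*
$$h\to0,\qquad\|T^{FV}_{\mathcal T_k}-T\|\to0,\qquad\|T^{FE}_{\mathcal T_k}-T_{\mathbb D}\|\to0 .\tag{17}$$

*Proof.* Discrete solution operators have finite rank, so their norm limits are compact.

Conversely, the operators $T$ for which (17) can be achieved form a closed set. This set contains all the operators (16). Since nonsingular matrices are dense, it also contains those obtained by replacing $B^{-1}$ in (16) by an arbitrary matrix. In particular, it contains $\mathcal PT\mathcal Q$ for every bounded $T$ and every mesh $\mathcal T$. Here $\mathcal P$ is the orthogonal projection of $H_0^1(\Omega)$ onto $U(\mathcal T)$, and $\mathcal Q$ is that of $L^2(\Omega)$ onto $\Pi^*U(\mathcal T)$. Under uniform refinement, both projections converge strongly to the identity. If $T$ is compact, then $\mathcal PT\mathcal Q\to T$ in norm. ∎

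## 5 Examples

In this section $\Omega=(0,1)^2$ and $\mathbb D=(1+\beta x_1)\mathbb I$, where $\beta>0$ may be arbitrarily small. Condition (H) holds, and every nonvertical interior edge is admissible. The midpoint rule on the dual segments is exact for this coefficient, so the examples also apply when the fluxes are computed by that rule.

**Example 5.1.** Here $\underline d=1$, and the quantity $H_h$ of [13] equals $4\beta h$. Take a uniform mesh of isosceles right triangles with $4\beta h<1$. It has $h_K^3/|K|=4h$, so $A_{FV}$ is nonsingular by (3). Theorem 3.1 gives a refinement with eight more triangles and a singular stiffness matrix.

The refined mesh still satisfies $H_h<\underline d$, and its FE solution is at least as accurate as on the uniform mesh. However, $\lambda_{\min}((A_{FV}+A_{FV}^T)/2)\le0$. This is a counterexample to Lemmas 3.2 and 3.3 and Theorem 3.2 of [13] as stated. It also rules out any finite bound on the conditioning, such as Theorem 3.3 there, that applies to all sufficiently fine meshes.

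**Example 5.2.** Take $T=-T_{\mathbb D}$ in Theorem 4.2. Along one sequence of meshes, FVEM is uniquely solvable and satisfies a uniform estimate $|u^h|_1\le C\|f\|_{L^2}$. Yet for every $f\in L^2(\Omega)$, the FVEM solutions converge in $H_0^1(\Omega)$ to $-u$, while the FE solutions converge to the solution $u$ of (1). One may equally take for $T$ the solution operator of any other uniformly elliptic diffusion problem on $\Omega$ with zero boundary values.

**Example 5.3.** Let $\lambda_1,\dots,\lambda_n$ be any list of nonzero complex numbers that is invariant under conjugation. Choose a real operator $T$ of rank $n$ whose nonzero eigenvalues are the $1/\lambda_i$. The eigenvalues of $A_{FV}\boldsymbol u=\lambda M_{FV}\boldsymbol u$, where $M_{FV}$ is the FVEM mass matrix, are the reciprocals of the nonzero eigenvalues of $T^{FV}_{\mathcal T}$ on $L^2(\Omega)$. By the norm convergence in (17), $n$ of them converge to $\lambda_1,\dots,\lambda_n$, and the others tend to infinity in modulus. In particular, the semidiscrete heat equation can have solutions growing at arbitrarily large exponential rates.

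**Example 5.4.** In Theorem 4.1, take $n=2$ and
$$B^{-1}=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$
For large $k$, the marked block of $A_{FV}^{-1}$ has positive diagonal entries and a negative determinant. The sign of the product of these three numbers is unchanged when $A_{FV}$ is replaced by $S_1A_{FV}S_2$, with $S_1$ and $S_2$ real, diagonal, and nonsingular. If a matrix has a positive definite symmetric part, then so does its inverse, and all principal minors of the inverse are positive. Hence, although these stiffness matrices are nonsingular, no diagonal scaling of their rows and columns makes the symmetric part positive definite.

## 6 Conclusions

We have determined the closure of the FVEM solution operators on general triangular meshes, for a fixed diffusion matrix satisfying (H). It is the whole space of compact operators, even if the mesh size is required to tend to zero and the FE method is required to converge. In addition, one lens at an admissible edge suffices to make the stiffness matrix singular.

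For these diffusion matrices, a conditioning theory must therefore restrict the meshes or modify the fluxes. Estimate (3) gives one sufficient restriction, namely $\mathrm{Lip}(\mathbb D)\max_Kh_K^3/|K|<\underline d$. Alternatively, replacing $\mathbb D$ by its element averages produces the FE stiffness matrix, to which the bounds of [9] apply. The mass matrix results of [13] are not affected by our examples.

Three questions remain open here. We have not estimated how small the angles must be. We have not determined the limits for nonconstant coefficients that violate (H), such as $e^{x_1}\mathbb I$, for which $I\equiv0$. In dimensions $d\ge3$ we prove only the existence of singular matrices, for affine scalar coefficients.

## Appendix A: Singular stiffness matrices in higher dimensions

**Theorem A.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge3$, be a bounded Lipschitz polyhedron, and let $\mathbb D=\alpha\,\mathbb I$ with $\alpha$ affine and positive on $\overline\Omega$. Let a simplicial mesh $\mathcal T$ have an edge $e=LR$, not contained in $\partial\Omega$, with $\alpha(L)\ne\alpha(R)$. If $A_{FV}(\mathcal T)$ is nonsingular, then $\mathcal T$ has a refinement with four more vertices whose FVEM stiffness matrix is singular.*

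*Proof.* *The fluxes.* Let $K$ have barycentric coordinates $\lambda_i$, and let $\alpha_i$ be the values of $\alpha$ at its vertices. On a facet containing the vertex $i$, the dual cell of that vertex occupies the fraction $1/d$. The mean of $\lambda_i$ over this part, and the mean of each other barycentric coordinate of the facet, are
$$\gamma=\frac1d\sum_{j=1}^d\frac1j\qquad\text{and}\qquad\gamma'=\frac{1-\gamma}{d-1}.$$
These are $d\,m_1$ and $d\,m_2$, where $m_1,m_2$ are the mass matrix constants of [13, Appendix A] in dimension $d-1$. Since $\gamma>2/(d+1)$, the number $\theta=\gamma/\gamma'-2$ is positive. The facet opposite the vertex $j$ has outward area vector $-d|K|\nabla\lambda_j$. The divergence theorem on each $K\cap K_i^*$ now gives
$$F_K(v)=|K|\sum_iv_i\Big[\gamma'\Big(\theta\alpha_i+\sum_j\alpha_j\Big)\nabla\lambda_i+\Big(\gamma'-\frac1{d+1}\Big)\nabla\alpha\Big].\tag{18}$$

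*The mesh.* Choose a two-dimensional face $LRC$, and divide it into the lens of §3.1 and the triangles $LQC$ and $QRC$. Replace each simplex $\Sigma$ containing $LRC$ by the joins of these seven triangles with its remaining vertices. Cut every other simplex containing $e$ into three, at $M$ and $P$. This refinement is conforming, and its four new vertices are interior.

Let $y_\Sigma$ be the affine function that equals the coordinate $y$ on $LRC$ and vanishes at the remaining vertices of $\Sigma$. On the join over $K_k$ we have $\varepsilon\nabla w\to g_k(w)\nabla y_\Sigma$. The volume of this join is $\varepsilon s|\hat K_k|\,|\Sigma|/|LRC|$. Insert these facts into (18) and sum over $\Sigma$. Up to a positive factor independent of $\sigma$, we obtain $a_{\mathcal T_\varepsilon}(\varepsilon w,v)\to g(w)\cdot b(v)$, where now
$$b_k(v)=\sum_{i=1}^3v_i\,(X_{i-1}-X_{i+1})\big(1+\beta\,(\theta X_i+X_1+X_2+X_3)\big).\tag{19}$$
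The sum runs counterclockwise over the vertices of $K_k$, and $\beta$ is a nonzero constant times $s$. The last factor in (19) is positive, because it is a positive combination of values of $\alpha$.

*The lens.* The functionals (19) annihilate constants. For $k\le4$ they tend to $2|\hat K_k|g_k$ as $s\to0$, so the first two assertions of Lemma 3.2 hold with the same proof. At $\sigma=0$, both $b_3$ and $b_5$ are nonzero multiples of $v_Q-v_P$.

Suppose that $\zeta_Q=\zeta_P$ at $\sigma=0$. Then $\mu=0$, as before. For $V,V'\in\{L,M,P\}$, put
$$t_V=\frac{\zeta_V-\zeta_Z}{X_V-2},\qquad p_{VV'}=1+\beta\big(2+(1+\theta)X_V+X_{V'}\big).$$
The equations $b_1=b_2=b_4=0$ say that $t_Vp_{VV'}=t_{V'}p_{V'V}$ for $(V,V')=(L,M),(M,P),(P,L)$. Since $t_L\ne0$, they imply $p_{LM}p_{MP}p_{PL}=p_{ML}p_{PM}p_{LP}$. But expanding with $(X_L,X_M,X_P)=(0,4,6)$ gives
$$p_{LM}p_{MP}p_{PL}-p_{ML}p_{PM}p_{LP}=-48\,\theta(1+\theta)\,\beta^3\ne0 .$$
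Thus all of Lemma 3.2 holds, and Lemma 3.3(i) follows as before.

*The determinant.* Lemma 2.1 holds with facets in place of edges, and the change of basis in Lemma 2.3 again gives (9). Let $\sigma\to0$ and then $s\to0$. In every simplex and every facet containing $e$, the piece having $P$ or $Q$ in place of $L$ tends to the whole and carries the original nodal values of $v$. Hence $\hat A\to A_{FV}(\mathcal T)$, and the sign argument of Theorem 3.1 completes the proof. ∎
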